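# Stochastic Bandits with Selfish Asynchronous Agents and Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by learning systems whose participants have their own interests, we ask what happens in the feedback-constrained bandit model of Yang et al. when agents stop cooperating. Each agent acts at its own rate and may pull any arm, but a reward is observed and broadcast only when the arm is local. We let each agent minimize its own Bayesian regret. Let $c_j$ be the size of the smallest group that contains agent $j$ and whose local sets cover all arms. For priors under which arms with different observers are independent, we show that agent $j$ has regret $\tilde O(T^{1-2^{-c_j}})$ in every perfect equilibrium. We construct equilibria attaining this exponent for all action rates and all sufficiently rich access patterns. Selfish agents therefore always learn, but each additional agent on whom one depends halves the distance from the worst-case exponent to 1. We also propose `AAE-Veto`, a rule that never requires anyone to explore, under which every equilibrium has regret $\tilde O(\sqrt T)$.

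## 1 Introduction

In a multi-armed bandit, a learner sees only the rewards of the arms it pulls, and its regret measures the reward it loses relative to the best arm. When several learners face the same arms, they can reduce regret by pooling observations.

A recent line of work gives different agents access to different arms [7, 14, 16, 17]. In the *Feedback-constrained Cooperative Multi-agent MAB* (`FC-CMA2B`) of Yang et al. [16], an agent may pull an external arm and collect its reward, but it cannot observe that reward. For example, a clinic can refer a patient elsewhere, but it learns only about the treatments it offers itself. These works assume that all agents follow a prescribed algorithm.

Another line of work studies self-interested learners, starting with free riding in strategic experimentation [8, 13]. Hörner, Klein and Rady [11] show that, with frequent actions, the worst average equilibrium payoff is that of a player who experiments alone. Other works treat agents who watch each other's actions [9, 12]. Most recently, Barnea, Schlisselberg and Mansour [5] study collaboration among Bayesian agents who may withhold information. Whenever an agent can observe every arm that it pulls, it can fall back on learning alone. Its regret is then $\tilde O(\sqrt T)$ in every equilibrium.

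Constrained feedback removes this fallback. We therefore ask: *how large can the regret be if the agents of `FC-CMA2B` still broadcast truthfully, but choose their arms selfishly?* To our knowledge, no bound was known, not even a sublinear one.

The new difficulty is that an untested arm can serve as a threat. Suppose an arm that agent $j$ cannot observe is excellent with probability $p$. Its observers may postpone testing it until $j$ has wasted $n$ pulls. Agent $j$ complies for $n$ up to about $Tp$, while the delay costs the others only about $Tp^2$. So a credible penalty $D$ against the others supports a credible penalty $\sqrt{TD}$ against $j$. This step can be repeated. However, the horizon is finite, and a deviating agent can disarm its own arms by sampling them. The problem is to determine how many repetitions survive.

**Contributions.** We prove the following.

*Regret lower and upper bounds.* The regret of agent $j$ in the worst equilibrium is $T^{1-2^{-c_j}}$, up to a logarithmic factor, under the conditions stated in Section 4. The possible exponents are $1/2,\ 3/4,\ 7/8,\dots$, and a set cover number selects among them. Action rates affect only the constants. The lower bound uses exact equilibria, in which every threat is credible.

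*Algorithm design using a veto.* The algorithm `AAE-LCB` of [16] requires an agent to explore its surviving local arms, and forbids it to explore eliminated ones. We show that a prohibition alone suffices. With a suitable limit on exploration, and no obligation to explore, every equilibrium has regret $\tilde O(\sqrt T)$.

## 2 Problem Setup

**`FC-CMA2B` with selfish agents.** There are $M$ agents, a set $\mathcal K$ of $K$ arms, and $T$ rounds. Agent $j$ has a nonempty local set $\mathcal K_j\subseteq\mathcal K$, and these sets cover $\mathcal K$. It pulls an arm $I_t^j\in\mathcal K$ in each round $t$ divisible by $\omega_j\in\mathbb N^+$, so its action rate is $\theta_j=1/\omega_j$. We call the local sets and rates the *system*.

The *holders* of an arm are the agents for which it is local. A *class* is a maximal set of arms with the same holders.

The reward distributions, supported on a fixed finite subset of $[0,1]$, are drawn from a common prior. Given these distributions, rewards are independent. The prior is *class-independent* if different classes are independent, which includes every product prior. Arm $i$ has mean $\mu(i)$, and $i^*$ is an optimal arm, with mean $\mu^*$.

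Each local pull is broadcast, together with the agent's name and the reward. External pulls produce no broadcast. As in [11], a public uniform random signal is drawn at the start of each round. The history $H_t$ consists of the broadcasts before round $t$ and the signals so far. A strategy maps histories to distributions over arms. Agent $j$ minimizes

$$R_T^j:=\mathbb E\sum_{t\le T:\ \omega_j\mid t}\big(\mu^*-\mu(I_t^j)\big).$$

An *equilibrium* means a perfect public equilibrium: after any feasible history, no agent can lower its expected remaining regret by changing its own strategy. Equilibria exist by backward induction, and it suffices to check deviations that last one round.

**Additional notations and terminologies.** The *cover number* of agent $j$ is

$$c_j:=\min\Big\{|\mathcal S|:\ j\in\mathcal S,\ \bigcup_{k\in\mathcal S}\mathcal K_k=\mathcal K\Big\}.$$

Let $m_t(i)=\mathbb E[\mu(i)\mid H_t]$, $m_t=\max_i m_t(i)$, and $Z_t=\mathbb E[\mu^*\mid H_t]$. An arm attaining $m_t$ is *greedy*. Its conditional regret is $\ell_t:=Z_t-m_t$. Under any behavior of the agents, $Z_t$ is a martingale and $m_t$ is a submartingale, so $\mathbb E\ell_t$ is nonincreasing.

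Unless stated otherwise, hidden constants depend on the system, but not on $T$, the prior or the equilibrium.

## 3 Algorithm Design

### 3.1 Confidence intervals

Put $\Lambda=\log(4KMT)$ and $w(n)=\sqrt{\Lambda/\max\{n,1\}}$. Let $\hat\mu(i,n)$ be the average of the first $n$ observations of arm $i$, with $\hat\mu(i,0)=0$. Let $\mathcal E$ be the event that $|\hat\mu(i,n)-\mu(i)|\le w(n)$ for all $i$ and all $n\le MT$. By Hoeffding's inequality, $\Pr(\mathcal E^c)\le 1/T$ under any behavior.

We write $w_t(i)$ for the width at the start of round $t$, and $\mathrm{UCB}_t(i)$ and $\mathrm{LCB}_t(i)$ for the empirical mean plus and minus this width. Since $w(r-1)\le\sqrt{2\Lambda/r}$, the Cauchy–Schwarz inequality shows that

$$\text{the widths of } s \text{ successive local pulls sum to at most } 3\sqrt{K\Lambda s}. \tag{1}$$

Here each width may be evaluated at any time after the preceding pull.

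### 3.2 Limiting exploration

The threat described in Section 1 works because an agent can be made to waste pulls. `AAE-Veto` removes this possibility. It maintains the candidate set of phased active arm elimination [4, 10], and uses it only to restrict the agents' choices.

---

**Algorithm 1** `AAE-Veto`

1. **Initialization:** phase $l=0$ and candidate set $\mathcal C_0=\mathcal K$.
2. In each round, each active agent chooses freely between
   - any greedy arm, and
   - any local arm of $\mathcal C_l$ with fewer than $2^l$ observations (an *exploratory* pull).
3. After the round, **while** every arm of $\mathcal C_l$ has at least $2^l$ observations, set
$$\mathcal C_{l+1}=\Big\{i\in\mathcal C_l:\ \hat\mu(i,2^l)\ge\max_{i'\in\mathcal C_l}\hat\mu(i',2^l)-2w(2^l)\Big\}$$
and increase $l$ by one.

---

Greedy play is always allowed, so an agent may free ride forever. The rule uses no payments and hides no data.

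## 4 Regret Results

The first two theorems concern the unrestricted game.

**Theorem 1 (Regret Lower Bound for the Worst Equilibrium)** *Fix a system with arbitrary action rates, and an agent $j$. Suppose that some arm has at least three holders, and that every class has at least $c_j+5$ arms. For all large $T$, there are a class-independent prior with rewards in $\{0,\frac12,1\}$ and an equilibrium with*

$$R_T^j=\Omega\big(T^{1-2^{-c_j}}\big).$$

The proof has two parts. We first build two equilibria whose regrets differ by $\Omega(\sqrt T)$, using information that no agent can exhaust. We then amplify this difference $c_j-1$ times. The details are in Appendix B.1.

**Theorem 2 (Regret of Every Equilibrium)** *Let $\mathcal S$ be a set of $c$ agents whose local sets cover $\mathcal K$, and let $\theta=\min_{k\in\mathcal S}\theta_k$. For every class-independent prior, every equilibrium and every $j\in\mathcal S$,*

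$$R_T^j\le C(c)\,\theta_jT\left(\frac{K\Lambda}{\theta T}\right)^{2^{-c}},$$

*where $C(c)$ depends only on $c$.*

**Corollary 1** *Under the conditions of Theorem 1, the supremum of $R_T^j$ over class-independent priors and equilibria is $\tilde\Theta(T^{1-2^{-c_j}})$.*

For example, suppose $M\ge3$ agents share one large class and each also has a large private class. The worst equilibrium regret is then $\tilde\Theta(T^{1-2^{-M}})$.

The harm is not confined to agent $j$. For any agent $k$ we have $\mathbb E\ell_{\tau+1}\le R_T^k/\lfloor\theta_k\tau\rfloor$, and $j$ could turn greedy after round $\tau$. Optimizing $\tau$ gives $R_T^j=O\big(1+\sqrt{TR_T^k}\big)$. So when $c_j\ge2$, every agent has regret $\Omega(T^{1-2^{1-c_j}})$ in the equilibrium of Theorem 1.

Theorem 2 fails for Nash equilibria, where threats need not be credible. Take two agents of rate 1. Each holds a constant arm of value $1/2$ and an independent arm that always pays 1 with prior probability $1/4$, and otherwise always pays 0. Each tests its uncertain arm in round $\lceil T/10\rceil$, unless the other tested earlier, and is greedy in all other rounds. The regret is $7T/320+O(1)$. Testing early gives regret at least $3T/32$. Testing $r$ rounds late loses $3r/32$ and saves only $1/16$, and never testing loses $\Omega(T)$. So for large $T$ this is a Nash equilibrium with linear regret.

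**Theorem 3 (Regret under `AAE-Veto`)** *For every prior and every equilibrium of the game restricted by `AAE-Veto`, every agent has regret $O(\sqrt T\log^{3/2}T)$.*

The proof is in Appendix B.2.

### 4.1 A Proof for Theorem 2

We examine histories in which the agents of $\mathcal S$ deviate one after another. Once an agent has explored its arms, the others depend on one agent fewer, so their regret is smaller by induction. Their small regret forces them to reveal the value of $\mu^*$. This in turn lets the first agent explore further at low cost.

In this subsection, hidden constants depend only on $c$. Put $\omega=1/\theta$, $N=T/\omega$ and $\eta_*=\sqrt{K\Lambda/N}$. We may assume $\eta_*\le1$, since otherwise the bound is trivial. Divide time into *blocks* of $\omega$ rounds, the last possibly shorter. There are at most $2N$ blocks. An agent $k\in\mathcal S$ acts between $\omega/(2\omega_k)$ and $2\omega/\omega_k$ times in a full block. Its *cost* is its expected regret multiplied by $\omega_k/\omega$, so a block costs at most 2.

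Let $\lambda_t=\max\{0,\ \max_{s\le t,\,i}\mathrm{LCB}_s(i)\}$ and $g_t=(\mu^*-\lambda_t)^+$. The sequence $g_t$ is nonincreasing. On $\mathcal E$, an arm attaining $\lambda_t$ (any arm, if $\lambda_t=0$) has mean at least $\lambda_t$.

A *prefix* $P$ specifies the behavior of all agents for a fixed number of initial blocks, after which they follow the equilibrium. If $t$ is the first round after $P$, let $v_k(P)$ be the cost of agent $k$ from round $t$ on, and let

$$e_k(P)=\mathbb E\big[g_t\mathbf 1\{i^*\in\mathcal K_k\}\big],\qquad \delta(P)=\mathbb E|\mu^*-m_t|\ \ge\ \mathbb E\ell_t.$$

All three quantities are defined to be zero if $P$ covers the whole horizon. Extending a prefix never increases $e_k$. If $P'$ extends $P$ by blocks in which everyone except possibly $k$ follows the equilibrium, then the equilibrium condition gives

$$v_k(P)\le(\text{cost of the added blocks to }k)+v_k(P'). \tag{2}$$

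**Lemma 1 (Waiting)** *Let $\emptyset\ne\mathcal F\subseteq\mathcal S$ and $V\ge N\eta_*$. Suppose $v_k(P)\le V$ for $k\in\mathcal F$, and $e_k(P)\le V/N$ for $k\in\mathcal S\setminus\mathcal F$. For every integer $\tau\ge1$, some extension $P'$ of $P$ by at most $\tau$ blocks of equilibrium play has $\delta(P')\le16cV/\tau$.*

*Proof.* If at most $\tau$ blocks remain, play to the end. Otherwise $\tau\le N$. For $b\le\tau$, let $t_b$ be the first round after the $b$-th added block.

*Case I: $k\in\mathcal F$.* Let $Y_k=\max_{i\in\mathcal K_k}\mu(i)$. Consider a round $t$ in which $k$ pulls an arm $I$, with expected regret $r_t$. We claim that

$$\mathbb E(Y_k-Z_t)^+\le r_t+\mathbb E\big[w_t(I)\mathbf 1\{I\in\mathcal K_k\}\big]+1/T. \tag{3}$$

Write $\mathbb E'$ for expectation given $H_t$ and $I$, and note that $Z_t\ge m_t(I)$. The likelihood factorizes over arms, so the posterior is class-independent. If $I$ is external, then $\mu(I)$ is conditionally independent of $Y_k$, and Jensen's inequality gives

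$$\mathbb E'(Y_k-m_t(I))^+\le\mathbb E'(Y_k-\mu(I))^+\le\mathbb E'[\mu^*-\mu(I)].$$

If $I$ is local, then $(Y_k-m_t(I))^+\le\mu^*-\mu(I)+(\mu(I)-m_t(I))^+$. With $\hat\mu$ the current empirical mean of $I$,

$$\mathbb E'(\mu(I)-m_t(I))^+=\tfrac12\mathbb E'|\mu(I)-m_t(I)|\le\mathbb E'|\mu(I)-\hat\mu|\le w_t(I)+\mathbb E'\mathbf 1_{\mathcal E^c}.$$

This proves (3).

In block $b$, let $s_b$ be the decision round of $k$ with the smallest $r_t$. Then $\sum_b r_{s_b}\le2V$. Martingale increments over disjoint intervals are orthogonal, so $\sum_b\mathbb E|Z_{t_b}-Z_{s_b}|\le\sqrt\tau$. Using (1), (3) and $V\ge\sqrt{K\Lambda\tau}$, we get

$$\sum_b\mathbb E(Y_k-Z_{t_b})^+\le2V+3\sqrt{K\Lambda\tau}+1+\sqrt\tau\le7V.$$

We also have $\sum_b\mathbb E\ell_{t_b}\le\sum_b r_{s_b}\le2V$.

*Case II: $k\in\mathcal S\setminus\mathcal F$.* We have $(\mu^*-Z_t)^+\le g_t+(\lambda_t-Z_t)^+$. By Jensen's inequality, $\mathbb E(\lambda_t-Z_t)^+\le\mathbb E(\lambda_t-\mu^*)^+\le1/T$. Hence

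$$\sum_b\mathbb E\big[(\mu^*-Z_{t_b})^+\mathbf 1\{i^*\in\mathcal K_k\}\big]\le V+1\le2V.$$

Some agent of $\mathcal S$ holds $i^*$, and $\mathbb E|\mu^*-m_t|\le2\mathbb E(\mu^*-Z_t)^++\mathbb E\ell_t$. Therefore $\sum_b\mathbb E|\mu^*-m_{t_b}|\le(14c+2)V$. We stop after the block with the smallest term. ∎

**Lemma 2 (Exploring)** *Let $k\in\mathcal S$, let $n\ge1$ be an integer, and let $d>0$ satisfy $d\ge\delta(P)$. Agent $k$ has a deviation lasting at most $n$ blocks, of cost at most $8nd+14\sqrt{K\Lambda n}$, whose resulting prefix $P'$ has $e_k(P')\le20\sqrt{K\Lambda/n}$.*

*Proof.* Let $t$ be the first round after $P$, let $a$ be greedy at $t$, and put $D=|\mu^*-m_t|$. At the start of the $s$-th block, agent $k$ finds its local arm with the largest UCB. If this UCB is at least $m_t-d\sqrt{n/s}$, the agent *explores* by pulling that arm throughout the block. Otherwise it pulls $a$.

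On $\mathcal E$, an explored arm of width $w$ has gap at most $D+d\sqrt{n/s}+2w$. The gap of $a$ is nonnegative and has expectation at most $d$. By (1), the cost is at most $2(nd+2nd+6\sqrt{K\Lambda n}+nd+1)$, as required.

Suppose the horizon has not ended, so that $n\le T$. On $\mathcal E\cap\{i^*\in\mathcal K_k\}$, the largest local UCB is always at least $\mu^*\ge m_t-D$. So the agent explores in every block $s\le s_0:=n\min\{1,d^2/D^2\}$.

If $s_0\ge1$, then by (1) one of these explored arms has width $w\le3\sqrt{2K\Lambda/s_0}$, and its LCB is at least $\mu^*-2w$. At the end of the deviation we therefore have

$$g\le9\sqrt{K\Lambda/s_0}=9\sqrt{K\Lambda/n}\,\max\{1,D/d\}.$$

This also holds if $s_0<1$, because $g\le1$. Taking expectations gives $e_k(P')\le18\sqrt{K\Lambda/n}+1/T$. ∎

**Lemma 3** *There are constants $C_1,\dots,C_c\ge1$, depending only on $c$, with the following property. Let $\mathcal F\subseteq\mathcal S$ have $r\ge1$ members, and let $\eta\in[\eta_*,1]$. If $e_h(P)\le\eta$ for all $h\in\mathcal S\setminus\mathcal F$, then $v_k(P)\le C_rN\eta^{2^{1-r}}$ for all $k\in\mathcal F$.*

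*Proof.* For $r=1$, agent $k$ deviates as follows in every remaining block. It pulls its local arm with the largest UCB if that UCB is at least the current $\lambda$. Otherwise it pulls an arm attaining $\lambda$.

On $\mathcal E$, the first option is always used when $i^*\in\mathcal K_k$. So the gap of the pulled arm is at most $g\mathbf 1\{i^*\notin\mathcal K_k\}$, plus twice its width when the first option is used. By (1) and (2),

$$v_k(P)=O\big(N\eta+\sqrt{K\Lambda N}+1\big)=O(N\eta).$$

Now assume the claim for $r$. Put $\alpha=2^{1-r}$, and let $|\mathcal F|=r+1$ and $k\in\mathcal F$. We extend the prefix in stages, one for each $\zeta\in\{1,\frac12,\frac14,\dots\}$ with $\zeta>\eta$. Each stage starts with $e_k\le\zeta$ and ends with $e_k\le\zeta/2$. We stop early if the horizon ends.

At the start of a stage, the induction hypothesis gives $v_h\le V:=C_rN\zeta^\alpha$ for all $h\in\mathcal F\setminus\{k\}$. Set

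$$n=\lceil1600K\Lambda/\zeta^2\rceil=O(N\eta^2/\zeta^2),\qquad\tau=\lceil\sqrt{nV}\rceil.$$

Apply Lemma 1 to $\mathcal F\setminus\{k\}$, and then Lemma 2 with $d=16cV/\tau$. This gives $e_k\le\zeta/2$. Since $V\ge K\Lambda$, the stage costs agent $k$ at most

$$2\tau+8nd+14\sqrt{K\Lambda n}=O(\sqrt{nV})=O(N\eta\,\zeta^{\alpha/2-1}).$$

These bounds grow geometrically with ratio at least $\sqrt2$, so they sum to $O(N\eta^{\alpha/2})$.

After the last stage we have $e_k\le\eta$. Apply the induction hypothesis and Lemma 1 once more, with $V=C_rN\eta^\alpha$ and $\tau=\lceil\sqrt{NV}\rceil$. Then let $k$ pull the arm that is greedy at that moment until the end. This costs at most $2\tau+4N\cdot16cV/\tau=O(N\eta^{\alpha/2})$. Summing with (2) completes the induction. ∎

Apply Lemma 3 to the empty prefix, with $\mathcal F=\mathcal S$ and $\eta=\eta_*$. It gives $v_j\le C_cN(K\Lambda/N)^{2^{-c}}$. Multiplying by $\omega/\omega_j$ proves Theorem 2. ∎

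## 5 Conclusion and Future Directions

We determined the regret exponent of the worst equilibrium for selfish agents with constrained feedback. It depends only on the number of agents needed to cover the arms, and a rule that merely limits exploration returns it to $1/2$.

Some limitations remain. Theorems 1 and 2 differ by a factor $(\log T)^{2^{-c_j}}$. The lower bound uses large classes, three reward values and correlation within one class, so it does not settle the case of independent Bernoulli arms. The upper bound uses independence across classes in (3), and the exponent for general priors is open. Last, we do not know whether the unrestricted game always has some equilibrium with regret $\tilde O(\sqrt T)$.

## References

[1] D. Abreu. Extremal equilibria of oligopolistic supergames. *Journal of Economic Theory*, 1986.

[2] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 1988.

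[3] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[4] P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.

[5] I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.

[6] J.-P. Benoit and V. Krishna. Finitely repeated games. *Econometrica*, 1985.

[7] M. Blanchard and V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.

[8] P. Bolton and C. Harris. Strategic experimentation. *Econometrica*, 1999.

[9] S. Brânzei and Y. Peres. Multiplayer bandit learning, from competition to cooperation. arXiv:1908.01135.

[10] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

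[11] J. Hörner, N. Klein, and S. Rady. Overcoming free-riding in bandit games. arXiv:1910.08953.

[12] C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. arXiv:1810.08743.

[13] G. Keller, S. Rady, and M. Cripps. Strategic experimentation with exponential bandits. *Econometrica*, 2005.

[14] E. Makridis and T. Charalambous. Cooperative bandit learning in directed networks with arm-access constraints. arXiv:2603.22881.

[15] L. Smith. Necessary and sufficient conditions for the perfect finite horizon folk theorem. *Econometrica*, 1995.

[16] L. Yang, Y.-Z. J. Chen, S. Pasteris, M. H. Hajiesmaili, J. C. S. Lui, and D. Towsley. Cooperative stochastic bandits with asynchronous agents and constrained feedback. *NeurIPS*, 2021.

[17] L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, J. C. S. Lui, and D. Towsley. Distributed bandits with heterogeneous agents. arXiv:2201.09353.

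## A Further Literature Review

The lower bound borrows two ideas from repeated games. A punishment that restarts when its target resists, and is followed by good play, is due to Abreu [1, 2]. Using multiple equilibria to support threats over a finite horizon is due to Benoit and Krishna [6], and Smith [15] passes such leverage from one player to the next. Their theorems do not apply here, because a threat to withhold information is used up once the information is released.

Brânzei and Peres [9, Example 1] give a Nash equilibrium in which a non-credible threat makes a player pull an arm known to be inferior. We also use the folklore fact that a majority of $2n$ votes is no more accurate than a majority of $2n-1$. The deviations in Section 4.1 combine UCB [3] with the LCB rule for external arms from [16].

## B Supplementary Proofs and Analysis

### B.1 A Proof for Theorem 1

Write $c=c_j$ and $\epsilon=T^{-1/2}$. Let $L$ be the least common multiple of the $\omega_k$. Rounds divisible by $L$ are *full*, and every agent acts in them. Throughout, $T$ is sufficiently large.

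**Step 1: the prior.** Let $\kappa>0$ be the constant in (7) below. Let $\gamma>0$ be a small constant, chosen at the end. Define

$$A_0=\kappa\sqrt T,\qquad p_m=\gamma\sqrt{A_{m-1}/T},\qquad A_m=\frac{Tp_m}{40L}\qquad(1\le m\le c-1).$$

For fixed $\gamma$, we have $A_m=\Theta(T^{1-2^{-m-1}})$ and $\epsilon\ll p_1\ll\dots\ll p_{c-1}\ll1$. The constants in the $O(\cdot)$ terms below do not depend on $\gamma$.

Every class contains the following arms:

- a *safe* arm with constant reward $1/2$;
- a *zero* arm with constant reward 0;
- one *box* of each level $m=1,\dots,c-1$. Independently of everything else, it has constant reward 1 (a *prize*) with probability $p_m$, and constant reward 0 otherwise. A local pull *opens* it.

One class with at least three holders also contains four *fine* arms $(a,q)$, with $a=\pm1$ and $q\in\{1,2\}$. A hidden sign $\sigma$ is uniform on $\pm1$. Pulling $(a,q)$ tosses $q$ independent $\pm1$ *coins* of mean $\sigma\epsilon$, and pays $\frac12+\frac a{2q}\cdot(\text{their sum})$. So its mean is $(1+a\sigma\epsilon)/2$. All remaining arms are zero arms. This prior is class-independent.

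Once a prize is found, everyone pulls it forever. This is an equilibrium with no further regret, and every function of the state is then set to zero.

Before that, the state is $z=(t,x,U)$, where $x$ is the sum of the coins observed in local pulls and $U$ is the set of unopened boxes. The posterior mean of $\sigma$ is $y=\tanh(x\operatorname{artanh}\epsilon)$. Let $Q\ge3/4$ be the probability that $U$ contains no prize, and put $b=(1-Q)/2$. Under any behavior, $Q$ is a martingale.

The posterior mean of $\mu^*$ is $\frac12+b+Q\epsilon/2$. Hence every pull has conditional regret at least $b-\epsilon$. A safe or fine arm has regret at most $b+\epsilon$, and a zero arm has regret at least $1/2$. If the highest level in $U$ is $m$, then $p_m/2\le b\le Kp_m/2$.

**Step 2: two equilibria when $U=\emptyset$.** The fine arms with $a=\operatorname{sign}x$ (take $a=1$ at $x=0$) are greedy. Their regret is $f(x)=\frac\epsilon2(1-|y|)$. Let $x_n$ be the sum after $n$ more coins, and put $f_n=\mathbb Ef(x_n)$.

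The process $y$ is a martingale. One coin cannot reverse the sign of a nonzero sum, and from a zero sum it moves $|y|$ to $\epsilon$. Therefore

$$f_n-f_{n+1}=\tfrac{\epsilon^2}2\Pr(x_n=0)\ge0,\qquad\text{and } f_n=f_{n+1}\text{ if }x+n\text{ is odd}. \tag{4}$$

We define two profiles, in both of which everyone pulls a greedy fine arm.

- In *Fast* (F), everyone uses $q=2$.
- *Slow* (S) differs only in full rounds. There, two designated holders use $q=1$ if $x$ is odd, and three do so if $x$ is even. The new sum is therefore odd.

Let $n_F(t,s)$ be twice the number of decisions made by holders of the fine arms in rounds $[t,s)$. Let $n_S(t,s)$ be $n_F(t,s)$ minus twice the number of full rounds in $[t,s)$. Both numbers are even. For $\pi\in\{F,S\}$, put

$$G^k_\pi(t,x)=\sum_{t\le s\le T:\ \omega_k\mid s}f_{n_\pi(t,s)}.$$

If $n$ coins are observed in round $t$, the expected next value of $G^k_\pi$ is

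$$\sum_{t<s\le T:\ \omega_k\mid s}f_{n+n_\pi(t+1,s)}. \tag{5}$$

The prescribed number $n_0$ of coins is either $n_\pi(t,t+1)$, or one less than this with $x+n_0$ odd. By (4) and backward induction, $G^k_\pi$ is the remaining regret of agent $k$ under $\pi$.

No deviation lowers the current regret. A deviation can increase the number of coins only in a full round of Slow, and then only to $n_0+1$, where $x+n_0$ is odd. By (4), no deviation decreases (5). Thus *both profiles are equilibria*.

We need two estimates. First, as $n$ ranges over $[0,2M]$, the term of (5) with $n'=n_\pi(t+1,s)$ varies by at most $f_{n'}-f_{n'+2M}$. Every full round adds at least 4 to $n_\pi$, so $n'$ grows by at least $2M$ when $s$ grows by $ML$. These variations therefore telescope to at most $ML\epsilon$. Coins and boxes are independent, so at any state and for any joint action,

$$QG^k_\pi\text{ changes in expectation by }O(\epsilon)\text{ in one round.} \tag{6}$$

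Second, $\Gamma^k:=G_S^k-G_F^k$ always lies in $[0,\sqrt T]$. Moreover, for a constant $\kappa>0$ that depends only on the system,

$$\Gamma^k(t,x)\ge\kappa\sqrt T\qquad\text{whenever }y^2+t/T\le4/5. \tag{7}$$

To see this, note that $|x|\le2\sqrt T$ in this region. For $s\ge9T/10$, we have $T/(5L)\le n_S\le n_F\le2MT$ and $n_F-n_S\ge T/(10L)$. For $n\in[n_S,n_F)$ with $x+n$ even, Stirling's formula gives $\Pr(x_n=0)=\Omega(T^{-1/2})$ under either value of $\sigma$. By (4), $f_{n_S}-f_{n_F}=\Omega(T^{-1/2})$. Agent $k$ has $\Omega(T)$ such decision rounds $s$, which proves (7).

**Step 3: extending both equilibria to all states.** At each state with $U\ne\emptyset$, working backward in time, choose a Nash equilibrium of the one-round game with the continuation values already defined. The choice depends only on the state. Let $V^k_\pi(z)$ be the resulting remaining regret.

**Lemma 4** *At every state, $-1\le V^k_\pi-QG^k_\pi\le O(1)$.*

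*Proof.* Let $u_k=V^k_\pi-QG^k_\pi$, which vanishes when $U=\emptyset$ or after a prize. When $U\ne\emptyset$, pulling a zero arm, an empty box or an external box is strictly dominated by the safe arm, because the transition of the state is the same. So apart from at most $K$ openings, agent $k$ pulls only safe and fine arms.

Let $\Sigma$ be the expected sum of $b$ over the remaining rounds. Along every path $b$ is nonincreasing. So its expected sum over the decision rounds of $k$ lies between $\Sigma/L-1$ and $\Sigma$.

While $b>0$ we have $b\ge p_1/2\gg\epsilon$. Hence the $O(\epsilon)$ errors from Step 1 and (6) total at most $b/(2L)$ per round. Summing until $b=0$ or the horizon ends gives

$$\Sigma/(2L)-1\le u_k\le2\Sigma+K.$$

In particular, $u_k\ge-1$, and $u_k\le4L(u_h+1)+K$ for every agent $h$.

Let $h$ hold an unopened box, and let it deviate by opening that box at its next decision. Within $L$ rounds, and after at most one pull by $h$, either $U$ shrinks or the game ends. Therefore $u_h\le2+\bar u$, where $\bar u\ge0$ is any upper bound on $u_h$ at states with fewer unopened boxes. Induction on $|U|\le K$ completes the proof. ∎

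**Step 4: the target values.** Call agent $k$ *$m$-exposed* if, for every set $B\ni k$ of at most $m$ agents, some class has no holder in $B$ and has all its boxes of levels $1,\dots,m$ unopened. Every agent is 0-exposed. If $k$ is $m$-exposed with $m\ge1$, then:

- (a) $b\ge p_m/2$.
- (b) Agent $k$ stays $m$-exposed when it opens a box, and when boxes above level $m$ are opened.
- (c) Any other agent $h$ is $(m-1)$-exposed, even after $h$ opens a box and boxes above level $m$ are opened. To see this, apply the definition to $B\cup\{k\}$.

Let $\beta_m=\frac34-\frac m{4c}$ and $\chi_k(t)=2\omega_k\lfloor(t-1)/\omega_k\rfloor-t$. The clock $\chi_k$ stays within $2L$ of $t$. It rises by at most $2L$ in rounds where $k$ acts, and falls by 1 in all other rounds. Define

$$\psi^k_m(z)=\beta_m-y^2-\chi_k(t)/T,\qquad\phi^k_m(z)=Q\big[G_F^k-2+A_m\psi^k_m\big].$$

One coin moves the martingale $y$ by at most $2\epsilon$, so two coins raise $\mathbb Ey^2$ by at most $8/T$. By (6), in a round with at most two observed coins and next state $z'$,

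$$\phi^k_m(z)-\mathbb E\phi^k_m(z')\le O(\epsilon)+10LA_m/T\le1. \tag{8}$$

Suppose now that $m\ge1$, that $k$ is $m$-exposed, and that no other agent tosses a coin. Let $r$ be the conditional regret of $k$ in this round, with $r=0$ if $k$ does not act. Whatever $k$ pulls,

$$\phi^k_m(z)\le r+\mathbb E\phi^k_m(z'). \tag{9}$$

Indeed, if $k$ acts, the middle expression in (8) is $O(\epsilon)+p_m/4$, which is at most $b-\epsilon\le r$ by (a). If $k$ does not act, the expected decrease of $\phi^k_m$ is at most $Q(O(\epsilon)-A_m/T)\le0$.

**Step 5: the punishments.**

**Lemma 5** *Let $0\le m\le c-1$. If $k$ is $m$-exposed at $z$, then some equilibrium starting at $z$ gives $k$ a remaining regret of at least $\phi^k_m(z)$.*

*Proof.* By Lemma 4, $V_S^k\ge Q(G_F^k-2+\Gamma^k)$. So Slow suffices whenever $\psi^k_m\le0$, which includes $t=T+1$. For $m=0$, it also suffices when $\psi_0^k>0$, by (7).

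We use induction on $m$, and for fixed $m\ge1$, backward induction on $t$. We may assume $\phi^k_m(z)>V^k_S(z)$. Then $\psi^k_m(z)>0$.

*The plan.* For an integer $0\le n\le\bar n:=\lceil5A_m\rceil$ and a number $\rho\in[0,1]$, consider the following plan.

1. The unopened boxes above level $m$ are opened in successive full rounds, each by a designated holder.
2. For the next $nL$ rounds, agent $k$ pulls a local zero arm at each of its decisions.
3. The public signal selects Slow with probability $\rho$, and Fast otherwise.

All other pulls in stages 1 and 2 are of local safe arms. These stages observe no coins and last $o(T)$ rounds, so (7) applies throughout them and at their end.

Let $X(n,\rho)$ be the regret of $k$ under the plan, minus $QG_F^k$ at $z$. By (6) and Lemma 4,

$$X(0,0)=O(1),\qquad |X(n+1,0)-X(n,0)|=O(1),\qquad X(\bar n,0)\ge\bar n/4-O(1)>A_m.$$

For the last bound, stage 2 is reached with probability at least $3/4$, and every $L$ of its rounds contain a pull of regret at least $1/2$.

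The target $Y=\phi^k_m(z)-QG^k_F$ satisfies $Q\Gamma^k-1<Y\le A_m$. By (7), there is thus an $n<\bar n$ with $X(n,0)\le Y<X(n+1,0)$. The function $X(n,\cdot)$ is affine, with slope $\Omega(\sqrt T)$ by (7) and Lemma 4. So some $\rho=O(T^{-1/2})$ makes the regret of $k$ exactly $\phi^k_m(z)$. We fix this $n$ and $\rho$.

*Responses to deviations.* All pulls prescribed in stages 1 and 2 are local, so every deviation is seen. Unless a prize is found, play continues as follows.

- If $k$ alone deviates, play its level-$m$ equilibrium from the next state. This exists by (b) and the induction on $t$.
- If some $h\ne k$ alone deviates, play the level-$(m-1)$ equilibrium against $h$. This exists by (c).
- If several agents deviate, play Fast.

All these continuations are equilibria, and so is stage 3. It remains to check single deviations at a state $z_1$ of stage 1 or 2.

*Case I: agent $k$.* Let $W(z_1)$ be its remaining regret under the plan. We claim that $W\le\phi^k_m$ along the plan. Equality holds at the start. From $z_1$, the plan leads either to a prize, where both functions vanish, or to a unique next state $z_2$, with some probability $p>0$. By (9),

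$$W(z_1)-\phi^k_m(z_1)\ge p\,\big(W(z_2)-\phi^k_m(z_2)\big),$$

which proves the claim. By (9) again, any deviation gives regret at least $\phi_m^k(z_1)\ge W(z_1)$.

*Case II: an agent $h\ne k$.* Stage 1 lasts $O(1)$ rounds. In stage 2 we have $b=O(p_m)$. The lottery adds $\rho\Gamma^h=O(1)$. Also $np_m\le5A_mp_m\le\gamma^2A_{m-1}$. By (6) and Lemma 4, following the plan gives $h$ a remaining regret of at most

$$QG_F^h(z_1)+O(1)+O(\gamma^2A_{m-1}).$$

By (8), deviating gives at least $\phi^h_{m-1}(z_1)-1$. Since $\psi_m^k(z)>0$, we have $\psi^h_{m-1}(z_1)\ge\frac1{4c}-o(1)$. So deviating gives at least

$$QG^h_F(z_1)+A_{m-1}/(8c).$$

For $\gamma$ small enough, depending only on the system, the deviation is not profitable. ∎

At the initial state, agent $j$ is $(c-1)$-exposed by the definition of $c_j$, and $\psi^j_{c-1}\ge1/2$. Lemma 5 gives an equilibrium with

$$R_T^j\ge\tfrac34\big(A_{c-1}/2-2\big)=\Omega\big(T^{1-2^{-c}}\big).$$

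This proves Theorem 1. ∎

### B.2 A Proof for Theorem 3

On $\mathcal E$, the optimal arm is never eliminated, and every arm of $\mathcal C_l$ has gap at most $6\sqrt{\Lambda2^{-l}}$. Phase $l$ contains at most $K(2^l+M)$ exploratory pulls, and it is reached only if $2^{l-1}\le MT$. So under any permitted behavior, all exploratory pulls together have expected regret $O(\sqrt{\Lambda T})$.

Let $P$ be a permitted behavior for the rounds before a fixed time $t$, followed by the equilibrium. Let $V_k(P)$ be the expected regret of agent $k$ from round $t$ on, and put $\Phi(P)=\sum_{s=t}^T\mathbb E\ell_s$. Every pull has conditional regret at least $\ell_s$, with equality unless it is exploratory. Since $\mathbb E\ell_s$ is nonincreasing,

$$|\omega_kV_k(P)-\Phi(P)|=O(\sqrt{\Lambda T})\qquad\text{for every agent }k. \tag{10}$$

We now build a sequence of such prefixes. For $l=0,1,\dots,\lceil\log_2T\rceil$, and for each agent $k$ in turn, append a window of $\omega_kK2^l$ rounds, truncated at the horizon. In its window, agent $k$ makes an exploratory pull whenever one is allowed, and is greedy otherwise. All other agents follow the equilibrium.

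A window gives its agent enough decisions to bring each of its local arms in $\mathcal C_l$ to $2^l$ observations, unless phase $l$ ends first. The local sets cover $\mathcal K$. So by induction, the phase is at least $l$ throughout the windows with index $l$.

In these windows, an exploratory pull has gap at most $6\sqrt{\Lambda2^{-l}}$ on $\mathcal E$. A greedy pull has no more conditional regret than any current candidate. Each window therefore gives its agent an expected regret of

$$K2^l\cdot O\big(\sqrt{\Lambda2^{-l}}+1/T\big)=O(\sqrt{\Lambda T}).$$

If $P'$ is $P$ followed by a window of agent $k$, the equilibrium condition gives $V_k(P)\le O(\sqrt{\Lambda T})+V_k(P')$. By (10), $\Phi(P)\le\Phi(P')+O(\sqrt{\Lambda T})$.

The $O(\log T)$ windows exhaust the horizon, at which point $\Phi=0$. Hence $\Phi=O(\sqrt{\Lambda T}\log T)$ for the empty prefix, and (10) gives the same bound on the regret of every agent. ∎
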